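\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\X}{\mathbb X}
\newcommand{\I}{\mathcal I}
\newcommand{\calM}{\mathcal M}
\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\ave}{\frac1n\sum_{i=1}^n}
\newcommand{\aveI}{\frac1{|\I|}\sum_{i\in\I}}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\tn}[1]{\mathopen{|\mkern-2mu|\mkern-2mu|}#1\mathclose{|\mkern-2mu|\mkern-2mu|}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\newcommand{\myParagraph}[1]{\smallskip{\bf #1.}}
\newcommand{\contract}[1]{\par\medskip\noindent\fbox{\parbox{0.98\textwidth}{#1}}\par\medskip}

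\title{A Short Proof of the Estimation Contract\\ for Least Trimmed Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment relaxations turn outlier-robust estimation problems into semidefinite programs, and an estimation contract gives conditions under which the resulting estimate is accurate. We give a short, self-contained proof of Carlone's contract for least trimmed squares, which extends a theorem of Klivans, Kothari, and Meka to geometric perception. Earlier proofs construct a sum-of-squares certificate for a high power of the excess error. We instead use the solution of the relaxation to define a seminorm, and the contract follows from two inequalities between two real numbers. The argument also improves the constants and reaches the sharp outlier rate, which under a fourth-moment assumption is $1024$ times the rate in the original statement. For completeness, we also prove Carlone's other a priori contracts, including the one for list-decodable estimation, at their stated relaxation order.
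\end{abstract}

\section{Introduction}

A robot that estimates a rotation or a pose from sensor data often works with measurements
\begin{equation}\label{eq:model}
y_i=A_i\tran x^\circ+\epsilon_i,\qquad y_i\in\mathbb R^{d_y},\quad x^\circ\in\X\subseteq\mathbb R^{d_x},\quad i=1,\dots,n,
\end{equation}
where the domain $\X$ is described by polynomial constraints. In rotation search, for example, $x^\circ$ lists the entries of a rotation matrix and $A_i\tran x^\circ$ is the image of a known vector.

\myParagraph{Outlier-robust estimation}
Suppose an adversary replaces a fraction $\beta$ of the pairs $(y_i,A_i)$. Least trimmed squares (LTS) responds by fitting only the best $(1-\beta)n$ pairs. This is a hard problem, so one solves a moment relaxation of it~\cite{Lasserre}. Carlone~\cite[Theorem~11]{Carlone}, building on~\cite{KKM}, shows that the relaxation fits the uncorrupted data almost as well as an oracle does, provided that the uncorrupted matrices are certifiably hypercontractive and $\beta$ is small. This is the theorem we simplify.

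\myParagraph{The sum-of-squares lens}
The existing proof stays inside the sum-of-squares (sos) proof system until its last step. That system has neither roots nor division, so the errors are carried as $(k/2)$-th powers, where $k$ is the order of the moment assumption. In~\cite[Appendix~E]{Carlone} this takes two applications of sos H\"older inequalities and four approximate triangle inequalities, each of the latter costing a power of two. The certificate is then transferred to the relaxation, and the powers are removed.

\myParagraph{The seminorm lens and contribution}
We take pseudo-expectations and $k$-th roots at the start. This gives a seminorm $\tn{\cdot}$ with an exact triangle inequality, whose values are real numbers that we may cancel. Let $\rho$ be the family of residuals on the uncorrupted data, and let $R$ be the same residuals stacked into one normalized vector. The proof consists of
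\[
\tn{R}^2\le\opt+\theta\,\tn{\rho}^2
\qquad\text{and}\qquad
\tn{\rho}\le\nu+\sqrt C\,\big(\tn{R}+\sqrt{\opt}\big).
\]
Here $\theta=(2\beta)^{1-2/k}$, $C$ is the hypercontractivity constant, and $\opt$ and $\nu$ measure the oracle's residuals. The two inequalities bound $\tn R$ whenever $C\theta<1$, and this threshold is sharp. No sos certificate of the error bound is built, and the only auxiliary result is Lemma~\ref{lem:norm}, which follows from one polynomial identity. The proof covers every even $k\ge4$, whereas the sos H\"older inequality used in~\cite{Carlone} needs $k$ to be a power of two.

\myParagraph{Paper structure}
Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the setting. Section~\ref{sec:lts} contains the main proof. Sections~\ref{sec:others} and~\ref{sec:high} state the contracts based on anti-concentration, which are proved in the appendices and are not needed for the main proof. Sections~\ref{sec:open} and~\ref{sec:concl} give open problems and conclusions.

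\section{Related Work}\label{sec:related}

\myParagraph{Outlier-robust regression}
The relaxation and its first analysis are due to Klivans, Kothari, and Meka~\cite{KKM}. Carlone~\cite{Carlone} treats vector measurements and constrained domains, and Schramm~\cite{Schramm} gives an exposition that also goes through an sos proof. We keep the statistical idea of~\cite{KKM}: the selected data and the uncorrupted data differ on at most $2\beta n$ indices, and hypercontractivity limits the error on so few indices. Our contribution is the way this idea is applied to the relaxation, together with the resulting threshold. Bakshi and Prasad~\cite{BP} obtain better rates as $\beta\to0$ from a different program with additional constraints.

\myParagraph{Reasoning with pseudo-expectations}
H\"older and triangle inequalities for pseudo-expectations go back to Barak et al.~\cite{BBHKSZ,BKS}; see also~\cite{MOT}. Lemma~\ref{lem:norm} is a version of these, and we claim no novelty for it. Kothari, Manohar, and Zhang~\cite{KMZ} showed the value of arguing after taking pseudo-expectations in Gaussian mean and covariance estimation. Chen, Sridharan, and Steurer~\cite{CSS} reached the optimal breakdown point for sos mean estimation, and noted that approximate triangle inequalities are an obstacle to doing so.

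\myParagraph{List-decodable regression}
The anti-concentration contracts of~\cite{Carlone} adapt the method of Karmalkar, Klivans, and Kothari~\cite{KKK}; Raghavendra and Yau~\cite{RY} developed a similar method independently. Our appendices condense that method and do not replace it. What they add is a degree count that justifies the relaxation order stated in~\cite{Carlone}.

\section{Preliminaries on Moment Relaxations}\label{sec:prelim}

\myParagraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $\nrm\cdot$ for the Euclidean norm. A polynomial is \emph{sos} if it is a sum of squares of polynomials. Sums and products of sos polynomials are sos.

\myParagraph{Pseudo-expectations}
Consider polynomial constraints $h_j=0$ and $g_j\ge0$. A feasible point of their order-$r$ moment relaxation is a linear functional $\pE$ on polynomials of degree at most $2r$ with
\[
\pE[1]=1,\qquad \pE[\sigma]\ge0,\qquad \pE[\sigma g_j]\ge0,\qquad \pE[qh_j]=0
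\]
for every sos $\sigma$ and every polynomial $q$ for which the argument has degree at most $2r$. The relaxation optimizes the value of $\pE$ on the objective. Evaluation at any point satisfying the constraints is feasible. One may also impose positivity on products of the $g_j$, as in~\cite{Carlone}; our proofs hold either way.

We write $f\equiv g$ \emph{in degree $d$} if $f-g=\sum_jq_jh_j$ with every term of degree at most $d$. Then $\pE[fq]=\pE[gq]$ whenever $d+\deg q\le2r$. Reducing powers by a constraint $\omega^2=\omega$ never raises the degree.

\myParagraph{The seminorm}
Fix an even $k\ge4$ and a feasible $\pE$ of order $r\ge k$. A \emph{family} $f=(f_i)_{i\in[n]}$ is a list of vectors of a common length whose entries are polynomials of degree at most two. A single vector is regarded as a family that does not depend on $i$. For polynomials $q_1,\dots,q_n$ and a family $f$, put
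\[
\av{q_i}=\ave\pE[q_i],\qquad\qquad \tn f=\av{\nrm{f_i}^k}^{1/k}.
\]

\begin{lemma}[H\"older and triangle inequalities]\label{lem:norm}
Any two families satisfy
\begin{equation}\label{eq:holder}
\av{\nrm{f_i}^2\nrm{g_i}^{k-2}}\le\tn f^2\,\tn g^{k-2}.
\end{equation}
If their vectors have the same length, then $\tn{f+g}\le\tn f+\tn g$.
\end{lemma}

\begin{proof}
Let $t=k/2$, $\lambda>\tn f$, and $\mu>\tn g$. In the identity
\[
a^t+(t-1)b^t-t\,ab^{t-1}=(a-b)^2\sum_{j=1}^{t-1}j\,a^{t-1-j}b^{j-1},
\]
substitute $a=\nrm{f_i}^2/\lambda^2$ and $b=\nrm{g_i}^2/\mu^2$. The right side becomes sos of degree at most $2k$. Hence $t\av{ab^{t-1}}\le\av{a^t}+(t-1)\av{b^t}\le t$. Letting $\lambda\downarrow\tn f$ and $\mu\downarrow\tn g$ gives~\eqref{eq:holder}.

Now let $h=f+g$. The quadratic form $Q(e)=\av{\nrm{e_i}^2\nrm{h_i}^{k-2}}$ on families is nonnegative, so $\sqrt Q$ is subadditive. By~\eqref{eq:holder},
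\[
\tn h^{t}=\sqrt{Q(h)}\le\sqrt{Q(f)}+\sqrt{Q(g)}\le\big(\tn f+\tn g\big)\tn h^{t-1}.\qedhere
\]
\end{proof}

\section{Estimation Contracts: Problem Statement}\label{sec:problem}

\begin{problem}[Outlier-robust estimation~\cite{Carlone}]\label{prob}
The domain $\X$ is given by finitely many polynomial constraints, one of which is $\nrm x^2\le M^2$ with $M>0$. We observe $(y_i,A_i)$ for $i\in[n]$. On an unknown set $\I$ of $\alpha n$ inliers, \eqref{eq:model} holds with $\nrm{\epsilon_i}\le\bar c$. The other $\beta n=(1-\alpha)n$ pairs are arbitrary. The task is to estimate $x^\circ\in\X$.
\end{problem}

All the estimators below are those of~\cite{Carlone}. As there, we treat the semidefinite programs as solved exactly, and we allow the output to lie outside $\X$.

\section{Estimation Contracts for Low Outlier Rates}

\subsection{Estimation Contract for (LTS1)}\label{sec:lts}

Algorithm~1 of~\cite{Carlone} takes an even $k\ge4$, solves the relaxation of order $r\ge k$ of
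\begin{equation}\label{eq:lts1}\tag{LTS1}
\min_{\omega,x,\bar y,\bar A}\Big(\ave\nrm{\bar y_i-\bar A_i\tran x}^2\Big)^{k/2}
\quad\text{s.t.}\quad
\left\{\begin{array}{l}
\omega_i^2=\omega_i,\quad \sum_i\omega_i=\alpha n,\quad x\in\X,\\[2pt]
\omega_i(\bar y_i-y_i)=0,\quad \omega_i(\bar A_i-A_i)=0,
\end{array}\right.
\end{equation}
and returns $\hat x=\pE[x]$. The output is judged on the uncorrupted data $(y_i^\star,A_i^\star)_{i\in[n]}$, which agree with the observed data on $\I$. Let $x^\star$ minimize $\err(x)=\ave\nrm{y_i^\star-(A_i^\star)\tran x}^2$ over $\X$, and put
\[
\opt=\err(x^\star),\qquad\qquad \nu=\Big(\ave\nrm{y_i^\star-(A_i^\star)\tran x^\star}^k\Big)^{1/k}.
\]

\begin{definition}[Certifiable hypercontractivity]\label{def:hyper}
The matrices $A_i^\star$ are $k$-certifiably $C$-hypercontractive if the following polynomial in $v$ is sos:
\[
C^{k/2}\Big(\ave\nrm{(A_i^\star)\tran v}^2\Big)^{k/2}-\ave\nrm{(A_i^\star)\tran v}^k .
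\]
\end{definition}

Our $C$ is the constant $C(k/2)$ of~\cite{Carlone}. The definition there also asks for certificates for lower moments, which we do not use.

\contract{
\begin{theorem}[Low-outlier case: contract for~\eqref{eq:lts1}]\label{thm:main}
In Problem~\ref{prob}, let the $A_i^\star$ be $k$-certifiably $C$-hypercontractive, let $r\ge k$, and put $\theta=(2\beta)^{1-2/k}$.

\smallskip
{\rm(a)} If $C\theta<1$, then
\[
\err(\hat x)\le\opt+\theta\left(\frac{\nu+2\sqrt{C\,\opt}}{1-\sqrt{C\theta}}\right)^2 .
\]

{\rm(b) (Theorem~11 of~\cite{Carlone}.)} In particular, if $\xi:=\beta^{k/2-1}C^{k/2}2^{3k-1}<1$, then
\[
\err(\hat x)\le\big(1+C_1^{2/k}\big)\,\opt+C_2^{2/k}\,\nu^2,
\]
where $C_1=\xi/(1-\xi)$ and $C_2=(2\beta)^{k/2-1}\big(2^k+C^{k/2}2^{2k}\big)/(1-\xi)$.
\end{theorem}}

The condition $\xi<1$ is the condition $\beta<\beta_{\max}$ of~\cite{Carlone}, and $C_1,C_2$ are the functions computed in its Appendix~E.

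\begin{proof}
Let $\rho_i=y_i^\star-(A_i^\star)\tran x$ and $\bar\rho_i=\bar y_i-\bar A_i\tran x$. Stack them into
\[
R=n^{-1/2}[\rho_1;\dots;\rho_n],\qquad \bar R=n^{-1/2}[\bar\rho_1;\dots;\bar\rho_n].
\]
Then $\nrm R^2=\err(x)$, and the relaxation minimizes $\tn{\bar R}^k$. The point $(\omega,x,\bar y,\bar A)=(\mathbf 1_\I,x^\star,y^\star,A^\star)$ is feasible, so $\tn{\bar R}^2\le\opt$.

\myParagraph{(i) Trimming bounds $R$ in terms of $\rho$}
Put $b_i=1-\omega_i$ for $i\in\I$ and $b_i=1$ otherwise, so that $b_i^2\equiv b_i$. The constraints give $(1-b_i)(\rho_i-\bar\rho_i)\equiv0$ and $\sum_i(1-\omega_i)\equiv\beta n$. Therefore
\begin{equation}\label{eq:overlap}
\nrm R^2\equiv\nrm{\bar R}^2+\ave b_i\nrm{\rho_i}^2-\ave\nrm{b_i\bar\rho_i}^2,
\qquad
\ave b_i\equiv2\beta-\frac1n\sum_{i\notin\I}(1-\omega_i)^2,
\end{equation}
in degrees $6$ and $2$. Multiply the first relation by $\nrm R^{k-2}$ and the second by $\nrm R^k$, apply $\pE$, and drop the subtracted sos terms. Since all positive powers of $b_i$ are equivalent, we get
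\[
\tn R^k\le\av{\nrm{\bar R}^2\nrm R^{k-2}}+\av{\nrm{\rho_i}^2\nrm{b_iR}^{k-2}},
\qquad\qquad
\tn{(b_iR)_i}^k\le2\beta\,\tn R^k .
\]
No degree here exceeds $\max\{k+4,2k\}=2k$. By~\eqref{eq:holder}, $\tn R^k\le\big(\tn{\bar R}^2+\theta\tn\rho^2\big)\tn R^{k-2}$, and so
\begin{equation}\label{eq:one}
\tn R^2\le\opt+\theta\,\tn\rho^2 .
\end{equation}

\myParagraph{(ii) Hypercontractivity bounds $\rho$ in terms of $R$}
Let $\rho^\star$ and $R^\star$ be the values of $\rho$ and $R$ at $x^\star$, so that $\tn{\rho^\star}=\nu$ and $\tn{R^\star}=\sqrt\opt$. Setting $v=x-x^\star$ in Definition~\ref{def:hyper} and applying $\pE$ gives $\tn{\rho-\rho^\star}\le\sqrt C\,\tn{R-R^\star}$. By the triangle inequality,
\begin{equation}\label{eq:two}
\tn\rho\le\nu+\sqrt C\,\big(\tn R+\sqrt\opt\big).
\end{equation}

\myParagraph{(iii) Combining the two bounds}
By~\eqref{eq:one}, $\tn R\le\sqrt\opt+\sqrt\theta\,\tn\rho$. Then~\eqref{eq:two} yields
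\[
\big(1-\sqrt{C\theta}\big)\tn\rho\le\nu+2\sqrt{C\,\opt}.
\]
As $R$ is affine in $x$, we have $\err(\hat x)=\nrm{\pE R}^2=\pE\nrm R^2-\pE\nrm{R-\pE R}^2\le\tn R^2$, using~\eqref{eq:holder} with $g=1$. Now~\eqref{eq:one} gives~(a).

For (b), note that $\xi=(32C\theta)^{k/2}$. So $C\theta<1/32$ and $(1-\sqrt{C\theta})^2>1/2$, and (a) gives $\err(\hat x)\le(1+16C\theta)\opt+4\theta\nu^2$. This suffices, because $C_1^{2/k}\ge32C\theta$ and $C_2^{2/k}\ge4\theta$.
\end{proof}

Part (a) allows every $\beta<\frac12C^{-k/(k-2)}$, a range $32^{k/(k-2)}$ times as large as that of part (b). The synthetic rotation search instances in~\cite[Section~8.3]{Carlone} all satisfy Definition~\ref{def:hyper} with $k=4$ and $C^2=6$. For them the limit on $\beta$ rises from $1/12288$ to $1/12$.

\begin{remark}[The threshold is sharp]
Let $\X=[-1,1]$ and $0<\beta\le1/2$. Suppose that $\beta n$ of the pairs $(y_i,A_i)$ equal $(1,1)$, another $\beta n$ equal $(-1,1)$, and the rest equal $(0,0)$. These data arise from both $x^\circ=1$ and $x^\circ=-1$, with $A_i^\star=A_i$, $y_i^\star=A_ix^\circ$, and $\opt=\nu=0$. Definition~\ref{def:hyper} holds with $C^{k/2}=(2\beta)^{1-k/2}$, that is, with $C\theta=1$. Yet every $\hat x$ has $\err(\hat x)=2\beta(\hat x-x^\circ)^2\ge2\beta$ in one of the two cases. So at $C\theta=1$ no estimator has an error bound that vanishes with the noise.
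\end{remark}

\begin{remark}[A step that is no longer needed]
The proof in~\cite{Carlone} passes through the inequality $(\nrm R^2-\nrm{\bar R}^2)^{k/2}\le C_1\nrm{\bar R}^k+C_2\nu^k$, obtained by raising a one-sided bound to the power $k/2$. When $k/2$ is even and $0<C_1<1$, this inequality fails at feasible points with some $\omega_j=0$ and $\bar y_j$ large. Step~(i) multiplies by the sos polynomial $\nrm R^{k-2}$ instead, so the sign of the excess error plays no role.
\end{remark}

\subsection{Estimation Contracts for (LTS2), (MC1), and (TLS1)}\label{sec:others}

From now on $\bar c>0$, and $e_i=y_i-A_i\tran x$ denotes the observed residual. The remaining estimators of~\cite{Carlone} share the constraints
\[
\calM=\big\{\,\omega_i^2=\omega_i,\quad g_i:=\bar c^2-\omega_i\nrm{e_i}^2\ge0\quad(i\in[n]),\qquad x\in\X\,\big\}.
\]
Given a solution $\pE$ of order $r\ge2$, put $w_i=\pE[\omega_i]$ and $v_i=\pE[\omega_ix]/w_i$, with $v_i=0$ if $w_i=0$. Algorithms~2--4 of~\cite{Carlone} return $\hat x=\sum_iw_iv_i/\sum_iw_i$ after relaxing, respectively, a variant of LTS, maximum consensus, and truncated least squares:
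\begin{align}
\min\ &\textstyle\frac1n\sum_i\omega_i\nrm{e_i}^2&&\text{s.t. }\calM\text{ and }\textstyle\sum_i\omega_i=\alpha n,\tag{LTS2}\label{eq:lts2}\\
\max\ &\textstyle\sum_i\omega_i&&\text{s.t. }\calM,\tag{MC1}\label{eq:mc}\\
\min\ &\textstyle\sum_i\big(\omega_i\nrm{e_i}^2+(1-\omega_i)\bar c^2\big)&&\text{s.t. }\calM.\tag{TLS1}\label{eq:tls}
\end{align}
Their contracts assume that the inlier matrices are $k$-certifiably $\big(\frac{\alpha^2\eta^2(1-2\bar c)^2}{32\bar c},2\bar c,2M\big)$-anti-concentrated for some $\eta>0$. Written out, this is the following condition.

\begin{definition}[Certifiable anti-concentration]\label{def:anti}
Put $\delta=2\bar c$, $\kappa=|1-\delta|$, and $B=\alpha\eta M/2$. We require an even polynomial $p$ with $p(0)=1$ and degree-$k$ sos proofs, in the variable $v$, of
\begin{align}
\nrm{A_i\tran v}^2\le\delta^2\ &\Longrightarrow\ p^2(\nrm{A_i\tran v})\ge\kappa^2\qquad(i\in\I),\label{eq:ac1}\\
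\nrm v^2\le4M^2\ &\Longrightarrow\ \nrm v^2\,\aveI p^2(\nrm{A_i\tran v})\le\kappa^2B^2.\label{eq:ac2}
\end{align}
Here a degree-$k$ sos proof that $g\ge0$ implies $f\ge0$ is an identity $f=\sigma_0+\sigma_1g$, with $\sigma_0,\sigma_1$ sos and both terms of degree at most $k$.
\end{definition}

\contract{
\begin{proposition}[Low-outlier case: Propositions~12--14 of~\cite{Carlone}]\label{prop:low}
In Problem~\ref{prob}, assume Definition~\ref{def:anti} holds and $r\ge\max\{2,k/2\}$. For~\eqref{eq:lts2} and~\eqref{eq:mc},
\[
\nrm{\hat x-x^\circ}\le M\Big(\frac{\alpha\eta}2+2\,\frac{1-\alpha}\alpha\Big).
\]
For~\eqref{eq:tls}, the bound is multiplied by $\alpha n/(\alpha n-\gamma^\circ/\bar c^2)$, where $\gamma^\circ=\sum_{i\in\I}\nrm{\epsilon_i}^2$, provided this denominator is nonzero.
\end{proposition}}

The proof is in Appendix~\ref{app:low}.

\section{Estimation Contracts for High Outlier Rates}\label{sec:high}

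When most measurements are outliers, the estimator returns a list. Algorithm~5 of~\cite{Carlone} solves\footnote{The objective is displayed as $\nrm\omega^2$ in~\cite{Carlone}. Its analysis, like that of~\cite{KKK}, minimizes $\nrm{\pE[\omega]}^2$, and so do we. The quantity $\pE\nrm\omega^2$ equals $\alpha n$ on the whole feasible set.}
\begin{equation}\label{eq:ldr}\tag{LDR}
\min_{\pE}\ \sum_{i=1}^nw_i^2\qquad\text{over the order-$r$ relaxation of $\calM$ and }\sum_{i=1}^n\omega_i=\alpha n .
\end{equation}
It then draws $\lceil N/\alpha\rceil$ independent indices, choosing $i$ with probability $w_i/(\alpha n)$, and lists the corresponding vectors $v_i$.

\contract{
\begin{theorem}[High-outlier case: Theorem~15 of~\cite{Carlone}]\label{thm:high}
In Problem~\ref{prob}, assume Definition~\ref{def:anti} holds and $r\ge\max\{2,k/2\}$. With probability at least $1-(1-\alpha/2)^{N/\alpha}$, the list contains a vector within distance $\eta M$ of $x^\circ$. For $N=10$ this probability exceeds $0.99$.
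\end{theorem}}

The proof is in Appendix~\ref{app:high}.

\section{Extensions and Open Problems}\label{sec:open}

The proof of Theorem~\ref{thm:main} uses neither the noise bound, nor the boundedness of $\X$, nor the optimality of $x^\star$. It therefore applies to any domain given by polynomial constraints and any comparison point in it. It also applies to any feasible $\pE$ with objective at most $\opt^{k/2}$, so the optimum of the relaxation need not be attained.

The order $r\ge k\ge4$ remains too high for practical use, and we do not address the question raised in~\cite{Carlone} of contracts for sparse relaxations of order two. We also do not know whether the growth of the bound in Theorem~\ref{thm:main}(a) as $C\theta\to1$ can be improved.

\section{Conclusions}\label{sec:concl}

A solution of the moment relaxation defines a seminorm on residuals. In that seminorm, trimming and hypercontractivity each give one inequality. Together they prove the contract for least trimmed squares, up to the outlier rate at which recovery can become impossible.

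\appendix

\section{Proof of Proposition~\ref{prop:low}: Contracts for (LTS2), (MC1), and (TLS1)}\label{app:low}

Let $\pE$ be feasible for $\calM$ at order $r\ge\max\{2,k/2\}$. Since $\omega_i$ and $1-\omega_i$ are equivalent to their squares,
\begin{equation}\label{eq:basic}
0\le w_i\le1,\qquad \pE[\omega_i\nrm x^2]\le M^2w_i,\qquad \pE[(1-\omega_i)\nrm x^2]\le M^2(1-w_i).
\end{equation}
For any constant vector $z$, expanding $\pE[\omega_i^2\nrm{x-v_i}^2]\ge0$ around $z$ gives
\begin{equation}\label{eq:jensen}
w_i\nrm{v_i-z}^2\le\pE[\omega_i\nrm{x-z}^2],
\end{equation}
which is trivial when $w_i=0$. In particular $\nrm{v_i}\le M$. The next lemma corresponds to Lemmas~4.1 and~4.2 of~\cite{KKK}.

\begin{lemma}[The inlier estimates are accurate on average]\label{lem:votes}
Under Definition~\ref{def:anti}, $\sum_{i\in\I}w_i\nrm{v_i-x^\circ}\le\alpha nB$.
\end{lemma}

\begin{proof}
If every inlier matrix vanishes, replace $p$ by $1$. Write $p(a)=P(a^2)$ and $D=\deg p$. Comparing degrees in~\eqref{eq:ac2} gives $2D+2\le k\le2r$, and taking a small $v\neq0$ there gives $\kappa>0$. By~\eqref{eq:ac1}, $P(0)=1$, and continuity, $P\ge\kappa$ on $[0,\delta^2]$.

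Put $u=x-x^\circ$, $s_i=\nrm{A_i\tran u}^2$, and $P_i=P(s_i)$ for $i\in\I$. The parallelogram law gives
\begin{align}
4M^2-\nrm u^2&=2(M^2-\nrm x^2)+2(M^2-\nrm{x^\circ}^2)+\nrm{x+x^\circ}^2,\label{eq:par1}\\
\delta^2-s_i&=2(\bar c^2-\nrm{e_i}^2)+2(\bar c^2-\nrm{\epsilon_i}^2)+\nrm{e_i+\epsilon_i}^2.\label{eq:par2}
\end{align}
By~\eqref{eq:par1}, the certificate of~\eqref{eq:ac2} at $v=u$ yields $\aveI\pE[\nrm u^2P_i^2]\le\kappa^2B^2$. Next, multiply
\[
P_i^2\equiv\kappa^2\omega_i+(P_i-\kappa\omega_i)^2+2\kappa\,\omega_i(P_i-\kappa)
\]
by $\nrm u^2$ and use~\eqref{eq:jensen} to obtain
\[
\pE[\nrm u^2P_i^2]\ge\kappa^2w_i\nrm{v_i-x^\circ}^2+T_i,\qquad T_i:=2\kappa\,\pE[\omega_i\nrm u^2(P_i-\kappa)].
\]
It suffices to show that $T_i\ge-\kappa^2B^2(1-w_i)$. Indeed, with $\bar w=\aveI w_i$, Cauchy--Schwarz then gives
\[
\Big(\aveI w_i\nrm{v_i-x^\circ}\Big)^2\le\bar w\cdot\aveI w_i\nrm{v_i-x^\circ}^2\le\bar w(2-\bar w)B^2\le B^2 .
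\]

We use the classical factorization of a polynomial that is nonnegative on an interval. The roots of $P(s)-\kappa$ inside $(0,\delta^2)$ have even multiplicity, so it is a product of an sos polynomial and factors $s+a$ and $(\delta^2-s)+a$ with $a\ge0$. Expand this product and substitute the sos polynomial $s_i$ for $s$. This writes $P_i-\kappa$ as an sos polynomial plus $\tau_i(\delta^2-s_i)$, with $\tau_i$ sos. By~\eqref{eq:par2},
\[
P_i-\kappa=\sigma_i+2\tau_i(\bar c^2-\nrm{e_i}^2),\qquad \sigma_i,\tau_i\text{ sos},\quad \deg\sigma_i\le D,\quad\deg\tau_i\le D-2,
\]
where $\tau_i=0$ if $D=0$.

\myParagraph{Case $D\ne2$}
We have $\omega_i\nrm u^2(P_i-\kappa)\equiv\omega_i^2\nrm u^2(\sigma_i+2\tau_ig_i)$. The degree is at most $4$ if $D=0$, and at most $D+5\le2D+2$ if $D\ge4$. Hence $T_i\ge0$.

\myParagraph{Case $D=2$}
The term with $g_i$ above would have degree $7$, while we only know $2r\ge6$. Write $P(s)=1-\gamma s$. We may take $\tau_i=\max\{\gamma,0\}$, and then $4\bar c^2\tau_i\le1-\kappa$. In degree $5$,
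\[
\omega_i\nrm u^2(\bar c^2-\nrm{e_i}^2)\equiv\nrm{x-\omega_ix^\circ}^2g_i-\bar c^2(1-\omega_i)\nrm x^2,
\]
as one checks at $\omega_i=0$ and $\omega_i=1$. Together with $\pE[\omega_i^2\nrm u^2\sigma_i]\ge0$ and~\eqref{eq:basic}, this gives
\[
T_i\ge-\kappa(1-\kappa)M^2(1-w_i)\ge-\tfrac14M^2(1-w_i).
\]
It remains to see that $\kappa B\ge M/2$. Fix a unit vector $z$ and let $f(a)=a\cdot\aveI p(a\nrm{A_i\tran z})$. By~\eqref{eq:ac2} and Cauchy--Schwarz, $|f|\le\kappa B$ on $[0,2M]$. Since $f(a)-a$ is a constant multiple of $a^3$, we get $6M=8f(M)-f(2M)\le9\kappa B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Let $W=\sum_iw_i$. Each outlier has $w_i\nrm{v_i-x^\circ}\le2M$, so Lemma~\ref{lem:votes} gives
\[
\nrm{\hat x-x^\circ}\le\frac{\alpha nB+2M\beta n}{W}=\frac{\alpha n}{W}\,M\Big(\frac{\alpha\eta}2+2\,\frac{1-\alpha}{\alpha}\Big).
\]
For~\eqref{eq:lts2}, $W=\alpha n$. For the other two programs, compare with the feasible point $(\mathbf 1_\I,x^\circ)$. For~\eqref{eq:mc} this gives $W\ge\alpha n$. For~\eqref{eq:tls} it gives $\bar c^2(n-W)\le\gamma^\circ+\bar c^2\beta n$, that is, $W\ge\alpha n-\gamma^\circ/\bar c^2$.
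\end{proof}

\section{Proof of Theorem~\ref{thm:high}: Contract for (LDR)}\label{app:high}

\begin{proof}
The vector $w$ has minimum norm in a convex set that contains $\mathbf 1_\I$. The standard first-order condition gives $w\tran(\mathbf 1_\I-w)\ge0$, and hence
\[
\sum_{i\in\I}w_i\ge\nrm w^2\ge\frac{(\alpha n)^2}n=\alpha^2n .
\]
This is the bound of~\cite[Lemma~4.3]{KKK} and~\cite[Lemma~3.1]{RY}. By Lemma~\ref{lem:votes}, the inliers with $\nrm{v_i-x^\circ}>\eta M$ have total weight at most $\alpha nB/(\eta M)=\alpha^2n/2$. The other inliers therefore have weight at least $\alpha^2n/2$, out of a total of $\alpha n$. So each draw succeeds with probability at least $\alpha/2$, and all draws fail with probability at most $(1-\alpha/2)^{N/\alpha}\le e^{-N/2}$. Finally, $e^{-5}<0.01$.
\end{proof}

\end{document}
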